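# Posted Prices After Limited Interaction: Tight Bounds for Interpolation Mechanisms with XOS Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolation mechanism for a combinatorial auction runs a non-truthful protocol and uses its transcript to select a truthful mechanism. Braverman, Mao and Weinberg showed that if the selected mechanism posts non-adaptive prices on the $m$ items, then an approximation ratio of $o(\log m/\log\log m)$ requires $m^{1-\epsilon}$ bits per bidder. We determine how far this bound extends. Write $\Lambda(x)=\ln x/\ln\ln x$. For at most $m$ XOS bidders and $r\le \ln m/(40\ln\ln m)$ rounds of simultaneous messages, the best ratio is $\Theta(\Lambda(m^{1/r}))$. Messages of polynomial length and non-adaptive prices attain it. Messages of $2^{m^{1/4}}$ bits cannot beat it, even if prices adapt to earlier sales.

For any constant number of rounds, a lower bound of $\Omega(\log m/\log\log m)$ against messages of $2^{m^{\Omega(1)}}$ bits holds already for gross substitutes. For additive bidders with integer values up to $m$ who send $C$ bits each, where $2\log_2 m\le C=o(m)$, the best ratio is $(1+o(1))\Lambda(m/C)$. We assume throughout that an indifferent buyer takes a minimal bundle. The additive lower bound applies to the price of stability under complete information, and the other two apply to it under correlated priors.

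## 1 Introduction

A combinatorial auction divides $m$ items among $n$ bidders, each of whom has a private valuation $v_i$ over bundles. The goal is an allocation $S_1,\dots,S_n$ with high welfare $\sum_i v_i(S_i)$. One of the simplest truthful ways to sell is to post item prices and let the bidders shop one at a time. The difficulty is to find the prices. The best known truthful mechanisms for XOS bidders learn them through long sequences of queries to some of the bidders [Dob16, AKS21], and now reach an approximation ratio of $O(\log\log m)$ [RS26].

Braverman, Mao and Weinberg [BMW16] proposed to separate the two tasks. In their *interpolation mechanisms*, a first phase that need not be truthful selects the truthful mechanism used in a second phase. Their motivating example is the single-bid auction of Devanur, Morgenstern, Syrgkanis and Weinberg [DMSW15], in which each bidder names her own per-item price. They proved that non-adaptive posted prices cannot achieve ratio $o(\log m/\log\log m)$ unless each bidder first sends $m^{1-\epsilon}$ bits. Their hard instances are additive, so $m\log m$ bits reveal everything. This leaves open whether a sealed bid of polynomial length, or a few rounds of such bids, suffices to find good prices. They also asked whether adaptive prices escape their bound.

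A separate line of work studies few rounds of communication with no second phase [DNO14, ANRW15, Ass17]. For XOS bidders, $r$ rounds of polynomial communication achieve ratio $\tilde O(r\,m^{1/(r+1)})$ [DNO14], and Assadi [Ass17] proved a lower bound of $\Omega(m^{1/(2r+1)}/r)$. Such lower bounds do not apply to interpolation mechanisms, because a posted-price phase is itself a protocol with $n$ rounds. Indeed, when all XOS clauses are $0/1$-valued, a price of $1/2$ on every item already gives half the optimal welfare.

### 1.1 Our Results

Let $\Lambda(x)=\ln x/\ln\ln x$. Our lower bounds allow *sales-adaptive* mechanisms, in which the order and the prices depend on all earlier purchases. Our upper bounds use randomized non-adaptive prices. As in [BMW16], approximation ratios refer to the best first-phase strategies and ignore incentives in that phase. An indifferent buyer is assumed to take a minimal bundle.

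**XOS Bidders.** Our main result, Theorem 2, concerns at most $m$ XOS bidders and $r\le\ln m/(40\ln\ln m)$ rounds. The optimal ratio is
$$\Theta\big(\Lambda(m^{1/r})\big)$$
for every message length from a fixed polynomial in $m$ up to $2^{m^{1/4}}$. In this range, $r$ rounds alone give ratio $m^{\Theta(1/r)}$ [DNO14, Ass17], and adding posted prices applies $\Lambda$ to that ratio. With a constant number of rounds, exponentially long messages gain only a constant factor over a single message of $O(\log m)$ bits.

**Gross Substitutes Bidders.** For gross substitutes, Walrasian prices exist [KC82]. Good prices are nevertheless hard to find in few rounds. For $r\le\frac12\log_2\log_2 m$ rounds and messages of $2^{m^{\epsilon}}$ bits, where $\epsilon=2^{-r-6}$, Theorem 3 gives a lower bound of $\Omega(2^{-r}\log m/\log\log m)$. This is tight for every constant $r$. It therefore settles the constant-round ratio, up to constant factors, for gross substitutes, submodular, XOS and subadditive bidders.

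**Additive Bidders.** In the setting of [BMW16], with integer item values up to $m$ and $2\log_2m\le C=o(m)$ bits per bidder, Theorem 1 shows that the optimal ratio is $(1+o(1))\Lambda(m/C)$. In particular, a constant ratio requires $\Omega(m)$ bits.

Braverman et al. asked whether $O(\log m)$ bits followed by adaptive prices can give a constant price of anarchy. They describe adaptivity as dependence on which items have sold, and under that definition Theorem 1 gives a negative answer. They also mention Dynkin's secretary rule, which uses the values of bidders who buy nothing. Our bounds do not cover second phases that collect such reports.

### 1.2 Discussion and Future Work

Our lower bounds start from the item distribution of [BMW16]. We hide a sample from it among exponentially many decoys, using a recursive construction and round elimination in the style of [ANRW15, Ass17]. The main new step concerns the second phase, by which time the seller may know which sample is real. We show that everything the decoys contribute to this phase can be summarized in a short advice string, and that short advice does not help even an adaptive seller.

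For gross substitutes we use the matroids of Balcan and Harvey [BH11]. One-round lower bounds for gross substitutes, without a second phase, appear in [DRV22, Qiu26], and [Qiu26] builds on the same matroids. Here a single matroid encodes all levels of the recursion.

Our upper bounds use random prices on a geometric scale [DNS06, Dob07], with higher-priced bidders served first as in [DMSW15]. The multi-round protocol uses multiplicatively growing capacities, an idea from distributed flow algorithms [AKR07].

For growing $r$, two questions remain open. Can submodular bidders find good prices in $O(\log\log m)$ rounds, as Theorem 3 permits? Does the upper bound of Theorem 2 extend to subadditive bidders? We also make no claim about the equilibria of our multi-round protocol.

## 2 Preliminaries

Valuations are monotone with $v(\emptyset)=0$, and $\mathrm{OPT}$ is the maximum welfare. For a vector $p$, write $p(S)=\sum_{j\in S}p_j$. A valuation is *XOS* if it is a maximum of finitely many nonnegative additive functions, called *clauses*. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. We use the standard inclusions
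$$\text{additive}\subset\text{gross substitutes}\subset\text{submodular}\subset\text{XOS}\subset\text{subadditive}.$$
Values are integers of $\mathrm{poly}(m)$ bits, and $m$ is sufficiently large.

### 2.1 Interpolation Mechanisms

**Definition 1 (Posted-Price Mechanism).** A posted-price mechanism visits each bidder at most once and quotes her a price in $[0,\infty]$ for each remaining item. She buys a bundle of maximum utility. The mechanism is *non-adaptive* if the order and all prices are chosen, possibly at random, before the first visit. It is *sales-adaptive* if the next bidder and her prices may also depend on the bundles bought so far.

Among her utility-maximizing bundles, a bidder takes one that is minimal under inclusion, by a fixed rule that depends only on her valuation and the offer. This convention prevents indifferent bidders from using their purchases as free messages.

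**Definition 2 ($(r,C)$-Mechanism).** An $(r,C)$-mechanism has a first phase of $r$ rounds. In each round, all bidders simultaneously broadcast $C$ bits each. The transcript and the seller's coins then select a posted-price mechanism, which is run as the second phase.

A bidder's *strategy* chooses her messages from her own valuation, the earlier messages and random coins. A mechanism has *approximation ratio* $\alpha$ on a class of valuations if some strategies give expected welfare at least $\mathrm{OPT}/\alpha$ on every profile from the class. Following [BMW16], a $(1,O(\log m))$-mechanism is *a priori learnable*.

### 2.2 Connection to Price of Anarchy and Stability

The price of anarchy compares the optimal welfare with that of the worst equilibrium, and the price of stability compares it with that of the best. Their Bayesian versions take expectations over a prior. Payments do not affect welfare, so what follows holds even if the first phase charges the bidders.

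**Observation 1.** Fix a mechanism.

1. Suppose that on some profile the best transcript, chosen after seeing the seller's coins, gives expected welfare at most $\mathrm{OPT}/\alpha$. Then the prices of anarchy and stability are at least $\alpha$ for every solution concept that exists on this profile.
2. Suppose that under some prior all strategies give expected welfare at most $\mathbb E[\mathrm{OPT}]/\alpha$. Then so does every Bayes–Nash equilibrium for this prior.

*Proof.* Every equilibrium produces some transcript, and a Bayes–Nash equilibrium is a profile of strategies. ∎

Theorem 1 is a bound of the first kind. Theorems 2 and 3 are of the second kind, with correlated priors. With first-phase payments allowed, this distinction is necessary. Simultaneous first-price auctions use one round and have constant price of anarchy under complete information or independent priors [FFGL13].

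## 3 Additive Bidders

We begin with additive bidders, for whom the limiting resource is the number of bits. The lemma proved here is also the base of the later lower bounds.

**Theorem 1.** Consider additive bidders with item values in $\{0,\dots,m\}$, and let $C=o(m)$.

(a) If each bidder sends at most $C$ bits in total, over any number of rounds, then a sales-adaptive second phase has ratio at least $(1-o(1))\Lambda(m/C)$. This holds with $O(\log m)$ bidders, even if the transcript is chosen with knowledge of all valuations and coins.

(b) If $C\ge2\log_2m$, then some non-adaptive $(1,C)$-mechanism has ratio at most $(1+o(1))\Lambda(m/C)$.

Part (b) is proved in Appendix A. All our lower bounds use the following parameters. Given a large $q$, let $b$ be the largest integer such that $c^{b+3}\le q$, where $c=\lceil b\ln b\rceil$. Put $H=c^{b+1}$. As $q\to\infty$,
$$b=(1+o(1))\Lambda(q),\qquad b=o(c),\qquad c^2H\le q.$$

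Each item belongs to a *team* of $c$ bidders and has a random *type*, drawn as in [BMW16]. For each $h\in[b]$, with probability $c^{-h}$ the item has height $h$. In that case a uniformly random *special* member of the team values it at $c^{h+1}$, and the other members value it at $c^h$. With the remaining probability all values are zero. Write $a_{ij}$ for bidder $i$'s value for item $j$. Then $\mathbb E[\max_ia_{ij}]=bc$.

A *selling rule* is a deterministic decision tree whose nodes are offers $(i,j,p)$, where $i$ is in the team of $j$. The offer is accepted if $a_{ij}>p$. Each pair $(i,j)$ is offered at most once, and an accepted item is never offered again. The *score* is the sum of $a_{ij}$ over accepted offers.

**Lemma 1.** Suppose there are at most $M$ items, with independent types. For any fixed family of at most $2^A$ selling rules, the expected maximum score is at most $(c+2b+3)M+cHA$.

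*Proof.* First consider a single item. A rule is then a list of offers to distinct bidders, followed until one is accepted. Let $n_h$ be the number of listed prices in $[c^h,c^{h+1})$, so that $\sum_hn_h\le c$. At height $h$, the special bidder wins only if her price is in this interval or she is the first whose price is below $c^h$. The expected score is therefore at most
$$\sum_{h=1}^bc^{-h}\Big(c^h+c^{h+1}\cdot\frac{n_h+1}{c}\Big)\le c+2b.$$
Let $\theta=1/(cH)$. The item's score $W_j$ satisfies $\theta W_j\le1/c$. Since $e^y\le1+y+y^2$ on $[0,1]$,
$$\mathbb E\,e^{\theta W_j}\le1+\theta(1+1/c)(c+2b)\le e^{\theta(c+2b+3)}.\tag{1}$$

Now take a rule on many items, with score $W=\sum_jW_j$. Each answer concerns only one item. Conditioned on reaching a node, the types are thus independent, and each is conditioned only on its own answers. At each node, let $V_j$ be the supremum of the conditional expectation of $e^{\theta W_j}$ over all legal ways to continue offering item $j$ alone, including stopping.

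An offer of item $j$ does not increase $V_j$ in expectation, and it leaves every other $V_{j'}$ unchanged. Hence $\prod_jV_j$ is a supermartingale. At the root it is at most $e^{\theta(c+2b+3)M}$ by (1), and at a leaf it is at least $e^{\theta W}$. So $\mathbb E\,e^{\theta W}\le e^{\theta(c+2b+3)M}$.

Finally, Jensen's inequality over the family gives
$$\theta\,\mathbb E[\max W]\le\ln\sum\mathbb E\,e^{\theta W}\le A+\theta(c+2b+3)M.\qquad∎$$

*Proof of Theorem 1(a).* Let $q=m/C$. Use one team for all $m$ items, with independent types, and fix the seller's coins. An additive bidder buys exactly the remaining items with $a_{ij}>p_j$. Each of the at most $2^{cC}$ transcripts therefore selects a selling rule whose score is the welfare. By Lemma 1, the best transcript has expected welfare at most
$$(c+2b+3)m+c^2HC\le(c+2b+4)m.$$
On the other hand, $\mathbb E[\mathrm{OPT}]=bcm$. Averaging over the coins, some profile has ratio at least $bc/(c+2b+4)=(1-o(1))\Lambda(q)$. ∎

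**Corollary 1.** Every a priori learnable mechanism with a sales-adaptive second phase has prices of anarchy and stability at least $(1-o(1))\ln m/\ln\ln m$, for any solution concept that exists on all additive profiles.

## 4 XOS Bidders

For XOS bidders we allow exponentially many bits, and the limiting resource becomes the number of rounds.

**Theorem 2.** Consider at most $m$ XOS bidders, and let $1\le r\le\ln m/(40\ln\ln m)$.

(a) There is a prior under which every sales-adaptive $(r,C)$-mechanism with $C\le2^{m^{1/4}}$ has expected welfare $O\big(\mathbb E[\mathrm{OPT}]/\Lambda(m^{1/r})\big)$, whatever the strategies.

(b) Some non-adaptive $(r,\mathrm{poly}(m))$-mechanism has ratio $O(\Lambda(m^{1/r}))$.

The hidden constants are absolute. Part (b) is proved in Appendix B.

**Proof overview:** Each team has one real additive instance, on items of its own, and many fake instances that lie mostly in small shared pools. The team does not know which instance is real. After $r$ rounds the real item sets may be known, but the transcript is nearly independent of their types (Lemma 2). Few items are bought on account of fake instances, so these purchases can be treated as advice in Lemma 1 (Lemma 3).

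### 4.1 Construction

The construction has positive integer parameters $d,\rho,N,k_1,\dots,k_r$. Let
$$m_0=d,\qquad m_t=(\rho k_t+k_t-1)\,m_{t-1},\qquad M=m_r.$$
We will have $M\le m$. Items outside $[M]$ add nothing to any valuation and are never bought.

**Blocks.** The set $[M]$ is the only block of level $r$. Each block of level $t\ge1$ is split uniformly at random into a *pool* of $(k_t-1)m_{t-1}$ items and $\rho k_t$ numbered blocks of level $t-1$, each of $m_{t-1}$ items. Let $\Sigma$ denote all these splits. Items in blocks of level $0$ are *private*. The pools contain at most $rM/\rho$ items in total.

There is one team of $c$ bidders for each position of a level-$0$ block in this hierarchy. So there are $G\le M/d$ teams and $n=cG$ bidders. For a team $g$, let $B_0(g)\subset\dots\subset B_r(g)$ be its chain of blocks. Let $U_t(g)$ be the union of $B_{t-1}(g)$ and the pool of $B_t(g)$, so that $|U_t(g)|=k_tm_{t-1}$.

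**Views.** For a set $B$ of $m_t$ items, we define a distribution $\mathcal D_t(B)$ of *views* with *ground set* $B$.

- A draw from $\mathcal D_0(B)$ consists of $B$ and an independent type for each item of $B$.
- For $t\ge1$, a draw from $\mathcal D_t(B)$ is a tuple $(B,U,Z_1,\dots,Z_N)$. The set $U$ is a uniform subset of $B$ of size $k_tm_{t-1}$. The *children* $Z_\ell$ are independent draws from $\mathcal E_t(U)$, which picks a uniform $m_{t-1}$-subset $B'$ of $U$ and then draws from $\mathcal D_{t-1}(B')$.

Given $\Sigma$, each team independently builds views $Y_0(g),\dots,Y_r(g)$. It draws $Y_0(g)$ from $\mathcal D_0(B_0(g))$. For $t\ge1$ it sets
$$Y_t(g)=(B_t(g),U_t(g),Z_1,\dots,Z_N),$$
where $Z_\sigma=Y_{t-1}(g)$ for a fresh uniform position $\sigma\in[N]$, and the other children are fresh draws from $\mathcal E_t(U_t(g))$. Each member's valuation will be determined by $Y_r(g)$ and her index in the team.

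Let $X$ denote the types in the views $Y_0(g)$. For $i$ in team $g$, let $a_i$ be the additive valuation given by these types on $B_0(g)$ and by zero elsewhere.

The view $Y_r(g)$ is a tree. Its nodes $Y_r(g),\dots,Y_0(g)$ are *real* and all other nodes are *fake*. We use two facts.

**(F1)** Given the splits of the blocks above level $t$, the view $Y_t(g)$ has law $\mathcal D_t(B_t(g))$. For $t\ge1$ it is independent of the position $\sigma$.

This follows by induction on $t$. The set $U_t(g)$ is uniform in $B_t(g)$, and $B_{t-1}(g)$ is uniform in $U_t(g)$. So, given $U_t(g)$, the real child also has law $\mathcal E_t(U_t(g))$.

**(F2)** If a node lies in the subtree of a fake child of $Y_t(g)$, then all private items in its ground set belong to $B_{t-1}(g)$.

This holds because the rest of $U_t(g)$ is a pool.

### 4.2 Proof

By averaging, we may fix all coins of the seller and the bidders. Let $\Pi$ be the first-phase transcript.

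**Lemma 2.** The law of $(\Sigma,X,\Pi)$ is within total variation distance $rG\sqrt{cC/N}$ of a law under which, given $(\Sigma,\Pi)$, the types $X$ are independent and distributed as in Section 3.

*Proof.* Call an experiment a *$t$-process* if it produces $(\Sigma,X,\Pi)$ as follows.

1. It draws a public variable $\omega$ that includes the splits above level $t$ and the messages of the first $r-t$ rounds.
2. Given $\omega$, it draws the remaining splits and the views $Y_0(g),\dots,Y_t(g)$ as in the construction.
3. It runs $t$ more rounds. Team $g$ knows $\omega$ and $Y_t(g)$, has private coins, and broadcasts $cC$ bits per round.

The actual experiment is an $r$-process, and every $0$-process has the required independence. It suffices to turn a $t$-process into a $(t-1)$-process at a cost of $G\sqrt{cC/N}$ in total variation.

Fix $\omega$, and let $\pi_g$ be the next message of team $g$. Let $\mu_g$ be its law given $U_t(g)$ and $Y_{t-1}(g)$, and let $\bar\mu_g$ be its law given $U_t(g)$ alone. The $t$-process can be generated in the following order.

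- Draw all splits and all views up to level $t-1$.
- Draw the messages $\pi_g\sim\mu_g$ independently.
- Let each team privately draw its position $\sigma$, its other children and its coins, conditioned on $U_t(g)$, $Y_{t-1}(g)$ and $\pi_g$.
- Run the last $t-1$ rounds.

Now replace each $\mu_g$ by $\bar\mu_g$. A team that has to condition on an impossible event draws arbitrarily. The messages $\pi_g$ now depend only on $\omega$, the level-$t$ splits and fresh randomness. We can therefore move these splits and messages into the public variable, and the result is a $(t-1)$-process.

To bound the cost, write $U=U_t(g)$. By (F1), the children $Z_1,\dots,Z_N$ are independent given $U$, and $\sigma$ is independent of $(U,Z_1,\dots,Z_N,\pi_g)$. Hence
$$I(Z_\sigma;\pi_g\mid U)\le I(Z_\sigma;\pi_g\mid U,\sigma)=\frac1N\sum_{\ell=1}^NI(Z_\ell;\pi_g\mid U)\le\frac{cC}{N}.$$
By Pinsker's and Jensen's inequalities, the expected distance between $\mu_g$ and $\bar\mu_g$ is at most $\sqrt{cC/N}$. Summing over the teams completes the proof. ∎

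We turn to the second phase. Suppose that bidder $i$ of team $g$ faces prices $p$ on the remaining set $R$ and buys $S_i$. Her *real demand* is $\{j\in R\cap B_0(g):a_{ij}>p_j\}$. Her *error* is the least integer $e$ for which some set $D_i\subseteq S_i$, equal either to $\emptyset$ or to her real demand, satisfies
$$|S_i\setminus D_i|\le e\qquad\text{and}\qquad v_i(S_i)\le a_i(D_i)+He.$$
Our valuations will always satisfy $v_i(S)\le H|S|$, so the error is at most $|S_i|$.

**Lemma 3.** Let $\max(r,\log_2m)\le q\le m$, $M\le m$, $\rho\ge q^2$ and $N=m^9C$. Suppose that always $v_i(S)\le H|S|$, and that both of the following hold with probability at least $1-1/q$:

(i) $v_i(S)\ge a_i(S)$ for every bidder $i$ and every set $S$ of private items;

(ii) in every run of a posted-price mechanism, $n$ plus the sum of all errors is at most $M/q^2$.

Then every sales-adaptive $(r,C)$-mechanism has expected welfare at most $(1+o(1))\,\mathbb E[\mathrm{OPT}]/\Lambda(q)$.

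*Proof.* An *advice string* consists of a set of marked bidders and a list of at most $M/q^2-n$ bidder–item pairs. The number of advice strings is at most
$$2^n(nM+1)^{M/q^2-n}\le2^{3M\log_2m/q^2}\le2^{3M/q}.$$

Given $(\Sigma,\Pi)$, each advice string defines a selling rule on the private items. The rule simulates the second phase selected by $\Pi$. When a marked bidder $i$ of team $g$ is visited, it offers her each remaining item of $B_0(g)$ at the posted price. It makes no offers to an unmarked bidder. In both cases it tells the simulated mechanism that $i$ bought the items she accepted together with the items listed for her. If this is not a feasible purchase, the rule stops. Let $\Psi(\Sigma,X,\Pi)\in[0,HM]$ be the maximum score over all advice strings.

Suppose that (ii) holds, and consider the actual run. Mark the bidders for whom $D_i$ is the real demand, and list the pairs $(i,j)$ with $j\in S_i\setminus D_i$. By induction over the visits, the simulation with this advice reproduces the actual run, and its score is $\sum_ia_i(D_i)$. The welfare is thus at most $\Psi+HM/q^2$. If (ii) fails, the welfare is still at most $HM$.

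The distance in Lemma 2 is at most $m^2\sqrt{m/m^9}\le1/q$. Under the nearby law, Lemma 1 bounds the expectation of $\Psi$ given $(\Sigma,\Pi)$. Since $c^2H\le q$, the expected welfare is at most
$$(c+2b+3)M+\frac{3cHM}{q}+\frac{HM}{q^2}+\frac{2HM}{q}=(1+o(1))\,cM.$$
By (i), giving each private item to its special bidder shows that
$$\mathbb E[\mathrm{OPT}]\ge bc\,(1-r/\rho)M-HM/q=(1-o(1))\,bcM.\qquad∎$$

*Proof of Theorem 2(a).* Pad the messages so that $C=\lfloor2^{m^{1/4}}\rfloor$. Set
$$q=\lfloor m^{1/(20r)}\rfloor,\qquad s=\lceil m^{1/3}\rceil,\qquad k_t=\rho=q^4,\qquad d=sq^4,\qquad N=m^9C.$$
The bound on $r$ gives $q\ge\log_2m\ge r$. Since $m_t\le q^9m_{t-1}$, we have $M\le sq^{13r}\le2m^{59/60}\le m$. Also $n\le cM/d\le m$.

Each leaf of $Y_r(g)$ gives each member of $g$ an additive valuation supported on the leaf's ground set. Let $v_i$ be the maximum of these clauses over all leaves. Then $v_i$ is XOS, $v_i(S)\le H|S|$, and (i) holds.

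Consider a leaf in the subtree of a fake child of $Y_t(g)$. By symmetry, given $\Sigma$, its ground set is a uniform $d$-subset of $U_t(g)$. The size of its intersection with $B_{t-1}(g)$ is hypergeometric with mean $d/k_t=s$, so it exceeds $2s$ with probability at most $e^{-s/3}$. We have $GN^re^{-s/3}\le1/q$. By (F2), with probability at least $1-1/q$ every fake leaf has at most $2s$ private items. Assume this event.

Suppose that bidder $i$ buys $S_i$, and let $a$ be a clause attaining $v_i(S_i)$. The set $S'=\{j\in R:a_j>p_j\}$ gives her utility at least
$$\sum_{j\in R}(a_j-p_j)^+\ge a(S_i)-p(S_i).$$
Since $S_i$ is optimal, equality holds. So $S'\subseteq S_i$ and $S'$ is optimal too, and minimality gives $S_i=S'$.

If $a$ comes from the real leaf, her error is zero. Otherwise $S_i$ lies in a fake leaf, and her error is at most $2s$ plus the number of pool items she buys. Each pool item is sold at most once. So $n$ plus the sum of the errors is at most
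$$(2s+1)\frac{cM}{d}+\frac{rM}{\rho}\le\frac{4M}{q^3}\le\frac M{q^2}.$$
Lemma 3 applies, and $\Lambda(q)=\Omega(\Lambda(m^{1/r}))$. ∎

**Corollary 2.** Let $\alpha\ge2$. Suppose that a sales-adaptive $(r,2^{m^{1/4}})$-mechanism for XOS bidders has approximation ratio $\alpha$, or has Bayesian price of stability at most $\alpha$ for all correlated priors. Then
$$r=\Omega\Big(\frac{\log m}{\alpha\log\alpha+\log\log m}\Big).$$

## 5 Gross Substitutes Bidders

We now encode the same views by gross substitutes valuations. This requires sibling ground sets to be nearly disjoint, so the number of items is roughly squared at each level.

**Theorem 3.** Let $1\le r\le\frac12\log_2\log_2m$ and $\epsilon=2^{-r-6}$. There is a prior on at most $m$ gross substitutes bidders under which every sales-adaptive $(r,C)$-mechanism with $C\le2^{m^\epsilon}$ has expected welfare
$$O\Big(\frac{2^r\log\log m}{\log m}\Big)\cdot\mathbb E[\mathrm{OPT}],$$
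whatever the strategies.

We use one known fact. Take a nonnegatively weighted bipartite graph between the items and the elements of a matroid. Let $v(S)$ be the maximum weight of a matching from a subset of $S$ onto an independent set. Such a *Rado valuation* is gross substitutes [Mur16, GHV21].

The following matroid is that of Balcan and Harvey [BH11]. We include a proof for the parameters we need.

**Lemma 4.** Let $(F_\nu)$ be a family of subsets of a finite set, with pairwise intersections of size at most $\iota$. Let $\tau$ be a positive integer, $\beta=2\tau\iota$ and $\Delta=\tau\beta/2$. For a set $J$ of indices, write
$$F(J)=\bigcup_{\nu\in J}F_\nu,\qquad f(J)=|F(J)|-\sum_{\nu\in J}(|F_\nu|-\beta).$$
Then the sets $I$ with $|I|\le\Delta$, and with $|I\cap F(J)|\le f(J)$ whenever $|J|\le\tau$, are the independent sets of a matroid.

*Proof.* Define
$$\Phi(S,J)=f(J)+|S\setminus F(J)|,\qquad\mathrm{rk}(S)=\min\Big\{\Delta,\ \min_{|J|\le\tau}\Phi(S,J)\Big\}.$$
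For $|J|\le2\tau$, Bonferroni's inequality gives $f(J)\ge\beta|J|-\iota\binom{|J|}2\ge\beta|J|/2$. Hence $0\le\mathrm{rk}(S)\le|S|$, and $\mathrm{rk}(S)\le\Phi(S,J)$ for all $|J|\le2\tau$. The function $\mathrm{rk}$ is monotone and integer-valued.

It remains to check submodularity for two sets $S,S'$. If either has rank $\Delta$, this follows from monotonicity. Otherwise let $J,J'$ attain their ranks. The function $\Phi(S,J)=|S\cup F(J)|-\sum_{\nu\in J}(|F_\nu|-\beta)$ is a coverage function minus a modular function. Therefore
$$\mathrm{rk}(S)+\mathrm{rk}(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\ge\mathrm{rk}(S\cup S')+\mathrm{rk}(S\cap S').$$
So $\mathrm{rk}$ is a matroid rank function. The condition $\mathrm{rk}(I)=|I|$ is the one in the statement. ∎

*Proof of Theorem 3.* Let $q=\lfloor m^{2\epsilon}\rfloor$, so that $q\ge\log_2m\ge r$. Pad the messages so that $C=2^q$, and let $N=m^9C\le2^{10q}$. Set
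$$\iota=q^4,\quad\tau=4q^5,\quad\beta=8q^9,\quad d=8q^{14},\quad\Delta=2d,\quad\rho=4dq^3,\quad k_t=m_{t-1}.$$
Then $(\rho+1)m_t\le((\rho+1)m_{t-1})^2$ and $(\rho+1)d\le q^{32}$. Hence $M\le q^{32\cdot2^r}\le m$ and $n\le m$.

Call $Y_r(g)$ *separated* if the ground sets of any two siblings in it share at most $2q^3$ items. By (F1), each such intersection size is hypergeometric with mean $1$, so it exceeds $2q^3$ with probability at most $e^{-q^3/3}$. There are at most $GrN^{r+1}$ sibling pairs. So all teams have separated views with probability at least $1-1/q$. Members of a team whose view is not separated get the zero valuation.

*The valuations.* Let $i$ belong to a team $g$ with a separated view. The matroid elements are the pairs $(j,h)\in[M]\times[b+1]$. Item $j$ is joined to $(j,h)$ by an edge of weight $c^h$. Each node $\nu$ of $Y_r(g)$ gives a set of elements:

- for an internal node $(B,U,\dots)$, let $F_\nu=(B\setminus U)\times[b+1]$;
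- for a leaf with ground set $B$ that gives $i$ the values $a^\nu_j$, let $F_\nu=\{(j,h):j\in B,\ c^h>a^\nu_j\}$.

If one node is a proper ancestor of another, their sets $F_\nu$ are disjoint. The sets of any other two nodes share at most $2q^3(b+1)\le\iota$ elements. So Lemma 4 gives a matroid, and we let $v_i$ be the resulting Rado valuation. It satisfies $v_i(S)\le H|S|$.

*Values of private items.* Let $I$ be a set of at most $\Delta$ elements, all of whose items are private. We claim that $I$ is independent if and only if $|I\cap F_\nu|\le\beta$ for every real node $\nu$.

Necessity is the case $J=\{\nu\}$. For sufficiency, (F2) and separation give $|I\cap F_\nu|\le\iota$ for every fake $\nu$. Let $J$ have $j_0$ real and $j_1$ fake nodes, with $j_0+j_1\le\tau$. The sets of real nodes are disjoint, so
$$f(J)\ge\beta(j_0+j_1)-\iota(\tau-1)j_1\ge\beta j_0+\iota j_1\ge|I\cap F(J)|.$$
This proves the claim.

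Every private item lies in exactly one of the $r+1$ sets $B_0(g)$ and $B_t(g)\setminus U_t(g)$, $t\in[r]$. A matching of private items that obeys the real constraints has at most $d+r\beta\le\Delta$ edges. Thus, for every set $S$ of private items,
$$v_i(S)=\max_T\ \big\{a_i(S\setminus T)+H|T|\big\},\tag{2}$$
where $T$ ranges over the subsets of $S$ with at most $\beta$ items in each of these $r+1$ sets. Taking $T=\emptyset$ gives condition (i) of Lemma 3.

*The errors.* Suppose that $i$ buys a set $S_i$ of private items. Let $T$ attain (2), and let $D$ be her real demand. Adding an item of $D\setminus S_i$ would raise her utility. Removing an item of $S_i\setminus(D\cup T)$ would not lower it, contrary to minimality. So $D\subseteq S_i\subseteq D\cup T$, and by (2) her error is at most $|T|\le(r+1)\beta$.

Suppose instead that she buys a pool item. By minimality, every item she buys is used in her best matching, so her error is at most $|S_i|\le\Delta$. At most $rM/\rho$ bidders buy a pool item. So $n$ plus the sum of the errors is at most
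$$(r+2)\beta\,\frac{cM}{d}+2d\,\frac{rM}{\rho}=\frac{(r+2)cM}{q^5}+\frac{rM}{2q^3}\le\frac M{q^2}.$$
Lemma 3 applies, and $\Lambda(q)\ge\epsilon\ln m/\ln\ln m$. ∎

Together with Proposition 1 in Appendix A, this gives the following.

**Corollary 3.** For every constant $r$ there is an $\epsilon>0$ with the following property. For gross substitutes, submodular, XOS and subadditive bidders alike, the optimal ratio of sales-adaptive $(r,2^{m^\epsilon})$-mechanisms is $\Theta(\log m/\log\log m)$. An a priori learnable non-adaptive mechanism attains this order. The lower bound also holds for the Bayesian price of stability under correlated priors.

## A Omitted Proofs from Section 3

All our upper bounds rest on one lemma. Suppose the seller knows prices that leave the bidders little utility, but whose sum may exceed $\mathrm{OPT}$ by a large factor. The lemma shows that she loses only $\Lambda$ of that factor. Write $u_i(P)=\max_S\{v_i(S)-P(S)\}$.

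**Lemma 5.** For every price vector $P$ and every large $\alpha$, there is a randomized non-adaptive posted-price mechanism, depending only on $P$ and $\alpha$, whose expected welfare on any subadditive profile is at least
$$\frac{\mathrm{OPT}-\sum_iu_i(P)-P([m])/\alpha}{(1+o(1))\,\Lambda(\alpha)}.$$
Here $o(1)$ refers to $\alpha\to\infty$.

*Proof.* Let $\delta=1/\ln\ln\alpha$, $\eta=\delta^3\ln\alpha$ and $L=\lceil\log_\eta\alpha\rceil$. Independently for each bidder, exclude her with probability $\delta$, and otherwise give her a uniform tier $\ell\in\{0,\dots,L\}$. Visit the bidders by increasing tier, breaking ties by index. A bidder in tier $\ell$ faces the prices $\eta^{-\ell}P$.

Let $(O_i)$ be an optimal allocation. Fix $i$ and the coins of the other bidders, and consider the run without $i$. Let $\lambda_j$ be the tier in which item $j$ sells in that run, and let $\pi_j$ be its sale price. For an unsold item put $\lambda_j=L+1$ and $\pi_j=0$.

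Let $w_i(\ell)$ be the utility of $i$ if she is placed in tier $\ell$. Her predecessors then act as in the run without her, so $T_\ell=\{j\in O_i:\lambda_j=\ell+1\}$ is available. It costs $\eta\,\pi(T_\ell)$ if $\ell<L$, and at most $P(O_i)/\alpha$ if $\ell=L$. The rest of $O_i$ is $Z=\{j\in O_i:\lambda_j=0\}$, and $v_i(Z)\le u_i(P)+\pi(Z)$. By subadditivity,
$$v_i(O_i)\le\sum_{\ell=0}^Lw_i(\ell)+\eta\,\pi(O_i)+u_i(P)+P(O_i)/\alpha.$$

Take expectations. The first term becomes $(L+1)/(1-\delta)$ times the expected utility of $i$. Since $i$ is excluded with probability $\delta$, the expected revenue from $O_i$ is at least $\delta\,\mathbb E[\pi(O_i)]$. Welfare is utility plus revenue, so summing over $i$ gives
$$\mathrm{OPT}-\sum_iu_i(P)-\frac{P([m])}\alpha\le\max\Big\{\frac{L+1}{1-\delta},\frac\eta\delta\Big\}\cdot\mathbb E[\text{welfare}].$$
The maximum is $(1+o(1))\Lambda(\alpha)$. ∎

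From here on we assume $\mathrm{OPT}>0$ and ignore bidders whose valuation is zero.

**Proposition 1.** For subadditive bidders, some non-adaptive $(1,O(\log m))$-mechanism has ratio at most $(1+o(1))\Lambda(m)$.

*Proof.* Each bidder announces $v_i([m])$ rounded up to a power of two. Let $V$ be the largest announcement, so that $V\le2\,\mathrm{OPT}$. Set $P_j=V$ for all $j$. Then $u_i(P)=0$, and Lemma 5 applies with $\alpha=m\ln m$. ∎

*Proof of Theorem 1(b).* Let $q=m/C$ and $k=\lceil m/(q\ln^2q)\rceil$. Bidder $i$ sends the least power of two $t_i$ that is at least $v_i([m])/k$. She also sends the integers $z_{ij}=\lfloor v_i(\{j\})/t_i\rfloor$, whose sum is at most $k$. The number of bits is
$$O(\log\log m)+\log_2\binom{m+k}{k}\le(1+o(1))\log_2m+O(C/\ln q)\le C.$$
Set $P_j=\max_it_i(z_{ij}+1)$. Then $u_i(P)=0$ for all $i$, and
$$P([m])\le\mathrm{OPT}+m\max_it_i\le(1+2q\ln^2q)\,\mathrm{OPT}.$$
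Apply Lemma 5 with $\alpha=q\ln^3q$. ∎

## B Omitted Proofs from Section 4

**Proof overview:** Bidders make fractional requests under individual caps. A cap grows when it is reached, and an item is priced once its caps become large. The resulting prices $P$ sum to at most $m^{O(1/r)}\,\mathrm{OPT}$. If $\sum_iu_i(P)$ is small, Lemma 5 applies. If it is large, the requests themselves give a good allocation.

*Proof of Theorem 2(b).* For $r\le2$, use Proposition 1. Otherwise let $\ell=\lfloor(r-1)/2\rfloor\ge r/4$ and $\gamma=\lceil(3m)^{1/\ell}\rceil$. The first round computes $V$ as in Proposition 1.

*The protocol.* A *slot* is a pair $e=(j,h)$ with $j\in[m]$ and $0\le h<\ell$. Its weight is $w_e=V\gamma^{-h}$. A *request* of bidder $i$ is a pair $(a,S)$, where $a$ is one of her clauses and $a_j>V/m$ for all $j\in S$. The set $S$ may be empty. The request has value $a(S)$. For each $j\in S$, it occupies the unique slot $e=(j,h)$ with $w_e/\gamma<a_j\le w_e$.

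Initially all slots are open, and bidder $i$ has the cap $\kappa_{ie}=1/(2n\ell)$ on each slot $e$. Each of the next $2\ell$ rounds proceeds as follows.

1. Each bidder $i$ announces a distribution over her requests that occupy only open slots. She maximizes the expected value, subject to occupying each slot $e$ with probability at most $\kappa_{ie}$. In round $t$, let $x^t_{ie}$ be this probability and let $y^t_i$ be the expected value.
2. An open slot $e$ is *tight* for $i$ if $x^t_{ie}=\kappa_{ie}$. In that case $\kappa_{ie}$ is multiplied by $\gamma$.
3. Every slot with $\sum_i\kappa_{ie}>1/\ell$ is closed permanently.

Step 1 is a linear program with at most $m\ell+1$ constraints besides nonnegativity, and a $0/1$ constraint matrix. A basic optimal solution, given by the occupied slots and the probability of each request in its support, takes $\mathrm{poly}(m)$ bits.

At the end, let $P_j$ be $V/m$ plus the total weight of the closed slots of item $j$.

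*Each round yields an allocation.* In any round, the expected number of requests containing a given item is at most $\ell\cdot(1/\ell)=1$. Sample the requests independently, and give each item to a uniformly random bidder who requests it. Conditioned on her own request, a bidder receives each of its items with probability at least $1/2$, by Jensen's inequality. The expected welfare is thus at least $\frac12\sum_iy_i^t$. In particular,
$$\sum_iy_i^t\le2\,\mathrm{OPT}\quad\text{for every }t.\tag{3}$$

*The prices are not too high.* The final value of $\kappa_{ie}$ is either $1/(2n\ell)$ or $\gamma x^t_{ie}$ for some $t$. A closed slot $e$ therefore has $\sum_{t,i}x^t_{ie}\ge1/(2\gamma\ell)$, and it contributes at least $w_e/(2\gamma^2\ell)$ to $\sum_{t,i}y_i^t$. By (3), the latter sum is at most $4\ell\,\mathrm{OPT}$. Hence
$$P([m])\le V+8\gamma^2\ell^2\,\mathrm{OPT}\le10\gamma^2\ell^2\,\mathrm{OPT}.\tag{4}$$

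*The requests account for the remaining utility.* Fix $i$. Choose a clause $a$ with $u_i(P)=a(S)-P(S)$, where $S=\{j:a_j>P_j\}$. Then $(a,S)$ is a request. None of its slots is ever closed, since closing the slot $e$ of item $j$ would give $P_j\ge w_e\ge a_j$. Each of these slots is tight for $i$ in fewer than $\ell$ rounds, because $\gamma^\ell/(2n\ell)>1/\ell$.

Let $S_t$ consist of the items of $S$ whose slots are not tight for $i$ in round $t$. Mixing a small enough amount of the request $(a,S_t)$ into her round-$t$ distribution keeps it feasible. By optimality, $y_i^t\ge a(S_t)$. Therefore
$$\frac1{2\ell}\sum_{t=1}^{2\ell}y_i^t\ge\frac12a(S)\ge\frac12u_i(P).\tag{5}$$

*The second phase.* Let $u=\sum_iu_i(P)$. The seller chooses one of two options with equal probability.

- She picks a uniform round, samples its allocation, and implements it with prices $0$ and $\infty$. By (5), the expected welfare is at least $u/4$.
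- She runs the mechanism of Lemma 5 with $\alpha=20\gamma^2\ell^2$. By (4), the expected welfare is at least $(\mathrm{OPT}/2-u)/((1+o(1))\Lambda(\alpha))$.

If $u\ge\mathrm{OPT}/4$, the first option gives at least $\mathrm{OPT}/16$. Otherwise the second gives $\Omega(\mathrm{OPT}/\Lambda(\alpha))$. Finally, $\ell\le\ln m\le m^{1/r}$, so $\alpha=m^{O(1/r)}$ and $\Lambda(\alpha)=O(\Lambda(m^{1/r}))$. ∎
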